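# The Cost of the Logit for Shallow Networks on the Barron Approximation Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barron approximation space consists of the functions that shallow ReLU networks with $m$ neurons and bounded weights approximate uniformly at rate $m^{-1/2}$. Ko, Suh and Huo study classification when the regression function $\eta$ belongs locally to this space. A network trained with the logistic loss, however, has to approximate $\log(\eta/(1-\eta))$. We show that this change of target is polynomially expensive for shallow networks. In dimension $d\ge3$, their worst-case error with $N$ neurons and unrestricted weights is $N^{-\frac{3(d+1)}{10d}+o(1)}$, both uniformly and in $L^2$. We also find the exact $L^2$ exponent for every smooth link function and every $d\ge2$. In particular, only affine links preserve the space. For $d\ge3$ it follows that width-penalized shallow logistic regression has worst-case excess logistic risk $n^{-\frac{3(d+1)}{8d+3}+o(1)}$, while a fixed number of additional layers gives $O(n^{-1/2}\log n)$.

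## 1 Introduction

A standard way to obtain dimension-free rates for neural networks is to assume that shallow networks approximate the target well. Caragea, Petersen and Voigtlaender [CPV23] made this assumption into a function space, the Barron approximation space $\mathcal{BA}$. Ko, Suh and Huo [KSH23] analyze logistic-loss classifiers when the regression function $\eta$ belongs to $\mathcal{BA}$ on each set of an open cover.

Their hypothesis concerns one hidden layer, but their estimator has more than ten. The extra layers glue the local approximants together and apply the logit. We ask whether either task needs depth, and what is lost without it.

A remark before Lemma 4.3 of [KSH23] asserts that the log-odds again belong to $\mathcal{BA}$, although the lemma itself uses a second layer. We show that this membership fails in every dimension $d\ge2$. Gluing does not change the $L^2$ exponent $1/2$. The logit lowers it, to a value that tends to $3/10$ in high dimension.

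**Table 1.** Rates for $d\ge3$, ignoring subpolynomial factors.

| Source | Hidden layers | Error for the log-odds | Excess logistic risk | Bounds |
|---|---|---|---|---|
| [KSH23] | several | $N^{-1/2}$ | $n^{-1/3}$ | upper |
| This paper | one | $N^{-\frac{3(d+1)}{10d}}$ | $n^{-\frac{3(d+1)}{8d+3}}$ | upper and lower |
| This paper | several | $N^{-1/2}$ | $n^{-1/2}$ | upper |

The exponent arises as follows. A function in $\mathcal{BA}$ is within $\delta$ of a mixture of bounded ridge functions of total mass about $\delta^{-2/3}$, and this property survives smooth links. A mixture of mass $V$ can be reduced to $N$ neurons with error $VN^{-(d+1)/(2d)}$. Balancing the two errors gives the exponent in Table 1.

The harder part is to show that nothing better is possible. An entropy argument cannot detect the loss, since a Lipschitz link does not increase the order of the metric entropy.

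### 1.1 Main Contributions

- We determine the shallow approximation exponent of $F\circ\eta$ for every smooth link $F$ (Theorems 4.1 and 4.3).
- We prove a lower bound for products of networks (Proposition 4.2). For $d\ge3$, a product of two networks of width $m$ can require width $m^{3-o(1)}$ at constant relative accuracy, whatever weights are allowed.
- We show that no non-affine smooth link preserves $\mathcal{BA}$, even locally (Corollary 4.4).
- We find the exact risk exponent of width-penalized shallow logistic regression and show that depth improves it (Theorem 4.5).

### 1.2 Organization

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the results, Section 5 proves them, and Section 6 records what remains open.

## 2 Background

### 2.1 Basic setup

Throughout, $d\ge2$, the set $\Omega\subset\mathbb R^d$ is compact with nonempty interior, and $B_r$ is the open ball of radius $r$ about the origin. We observe $n$ independent copies of $(X,Y)\in\Omega\times\{0,1\}$, with law $P$ and empirical law $P_n$. The regression function is $\eta(x)=P(Y=1\mid X=x)$.

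Let $\phi(t)=\log(1+e^{-t})$ and $(\phi\bullet g)(x,y)=\phi((2y-1)g(x))$. The risk $P(\phi\bullet g)$ is minimized by $f^*=\operatorname{logit}\circ\,\eta$, where $\operatorname{logit}y=\log\frac y{1-y}$. We write $\mathcal E_\phi(g)=P(\phi\bullet g-\phi\bullet f^*)$. If $|g|,|f^*|\le B$, Taylor's formula gives
$$c_B\|g-f^*\|_{L^2(P_X)}^2\le \mathcal E_\phi(g)\le\|g-f^*\|_{L^2(P_X)}^2.\tag{1}$$

### 2.2 Neural network class

Let $\Sigma_N$ be the set of functions $c_0+\sum_{j\le N}c_j\max(w_j\cdot x+b_j,0)$ with arbitrary real parameters. We call $w_j,b_j$ the inner weights and $c_j$ the outer weights. Put
$$E_N(f)_p=\inf_{g\in\Sigma_N}\|f-g\|_{L^p(\Omega)}.$$

### 2.3 Barron approximation space

**Definition 2.1.** For a bounded open set $U$, let $\mathcal{BA}_K(U)$ be the set of functions $f$ with the following property. For every $m\ge1$, some $g\in\Sigma_m$ with all parameters in $[-K,K]$ satisfies $\sup_U|f-g|\le Km^{-1/2}$. Set $\mathcal{BA}(U)=\bigcup_K\mathcal{BA}_K(U)$.

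The constants are normalized differently in [CPV23, KSH23], but the space is the same.

## 3 Review of existing works

### 3.1 Function spaces of shallow networks

Barron's Fourier class is stable under products and suitable analytic functions [Bar93, Section IX], so one might expect the same of $\mathcal{BA}$. For the space defined by the path norm, E and Wojtowytsch [EW22] show that only affine diffeomorphisms of the input preserve it. Their result concerns exact representation and does not give a rate in the width. Corollary 4.4 is closer in form to Dahlberg's theorem that only linear functions operate on certain Sobolev spaces [Dah79].

Approximation spaces of networks are developed in [GKNV22]. Inverse theorems for prescribed quasi-uniform neurons appear in [LMX26]. Here the neurons are free and may cluster arbitrarily.

### 3.2 Results on depth separation

The line of work begun by Eldan and Shamir [ES16] gives separations as $d\to\infty$. Recent results with unrestricted weights on bounded domains include [Saf26] and [ZR26]. Zhu and Ren [ZR26] control cancellation by comparing the gap between neighboring kinks with the distance between their parameters. Lemma 5.2 uses a comparison of the same kind.

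In fixed dimension, separations are known for particular targets [SS17], for norm budgets [OWSS20, Mai26], and between networks and dictionaries [EP26]. A statistical separation under weight penalties is proved in [POWSS24]. To our knowledge, no earlier result determines the effect of a link on a shallow approximation rate.

### 3.3 Tools from earlier work

We use ridgelet-type inversion [Can99], a ridge analogue of Meyer's bump algebra [Mey92], and the following results.

**(T1)** For a probability measure $\tau$ on closed half-spaces and a ball $B$, there is a probability measure $\tau'$ on at most $N$ half-spaces with
$$\sup_{x\in B}|\tau\{G:x\in G\}-\tau'\{G:x\in G\}|\le C_dN^{-\frac{d+1}{2d}}.$$
See [MSX22], which builds on [Mat95], or [Sie23, Theorem 2] with $k=0$.

**(T2)** If $f=\int e\,d\nu(e)$ in a Hilbert space and $\int\|e\|\,d|\nu|\le V$, then a linear combination of $N$ of the elements $e$ is within $VN^{-1/2}$ of $f$ (Maurey; see [Pis81]).

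**(T3)** A polynomial $S$ of degree $p$ in independent random signs satisfies $\mathbb ES^4\le9^p(\mathbb ES^2)^2$ (Bonami; see [OD14, Section 9.1]).

**(T4)** Let $\mathcal G$ be a uniformly bounded class with $Ph^2\le CPh$ for all $h\in\mathcal G$. Suppose its $L^2(Q)$ covering numbers are at most $(C/\varepsilon)^V$ for all probability measures $Q$ and $0<\varepsilon<1$. With probability at least $1-2e^{-t}$, all $h\in\mathcal G$ satisfy
$$\max\{Ph-2P_nh,\ P_nh-2Ph\}\le C'(V\log n+t)/n.$$
This is [BBM05, Theorem 3.3], with the fixed point bounded by [GK06, Theorem 3.1].

## 4 Main Results

**Assumption 4.1.** Fix a finite cover of $\Omega$ by bounded open sets $U_i$ with union $U$, a constant $K\ge1$, and a nondegenerate compact interval $I\subset(0,1)$. The regression function belongs to
$$\mathcal H=\{\eta:U\to I\ :\ \eta|_{U_i}\in\mathcal{BA}_K(U_i)\text{ for all }i\}.$$

Our lower bounds hold already on $\mathcal H_0=\mathcal H\cap\mathcal{BA}_K(U)$, where no gluing is needed.

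Let $F\in C^\infty(I)$ be nonconstant. Let $k$ be its degree if it is a polynomial, and $k=\infty$ otherwise. Define
$$\gamma(d,k)=\begin{cases}\max\left\{\dfrac{3k}{10k-4},\ \dfrac{3(d+1)}{10d}\right\},& d\ge3\text{ or }k=1,\\[2mm] \dfrac{11}{24},& d=2\text{ and }k\ge2,\end{cases}$$
where the first fraction is $3/10$ for $k=\infty$. Constants may depend on $d$, $\Omega$, $F$, $\varepsilon$ and the data in Assumption 4.1.

### 4.1 Approximation of the log-odds

**Theorem 4.1.** For every $\varepsilon>0$, all $\eta\in\mathcal H$ and all $N\ge1$,
$$E_N(F\circ\eta)_2\le CN^{-\gamma(d,k)+\varepsilon},\qquad E_N(F\circ\eta)_\infty\le CN^{-\frac{3(d+1)}{10d}+\varepsilon}.$$

Since $\gamma(d,1)=1/2$, gluing alone does not change the $L^2$ exponent.

### 4.2 Lower bounds

**Proposition 4.2.** Let $1\le p\le d$. Fix exponents with $a_1=1$, $a_i=1$ for $i<p$, $0<a_p\le1$, and
$$b_i\ge a_i,\qquad b_p\le(d+1-p)a_p,\qquad \Delta:=\sum_{i=1}^p(a_i+b_i)-1\le d.$$
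Put $\lambda_i=\lambda^{a_i}$ and $m_i=\lceil\lambda^{b_i}\rceil$. There are $c_1,C_1>0$ such that, for every $\varepsilon>0$ and all sufficiently large $\lambda$, some networks $h_i\in\Sigma_{3m_i}$ without constant term satisfy the following.

1. Their inner weights are bounded by $C_1$, their outer weights are bounded by $C_1\lambda_i^{3/2}m_i^{-1/2}$, and $\sup_U|h_i|\le C_1\log\lambda$.
2. The product $h=h_1\cdots h_p$ has $\|h\|_{L^2(\Omega)}\le C_1$, and $E_N(h)_2\ge c_1$ for all $N\le\lambda^{\Delta-\varepsilon}$.

With $a_i=b_i=1$, this says that a product of $p\le(d+1)/2$ networks of width $m$ can require width $m^{2p-1-o(1)}$.

**Theorem 4.3.** For every $\varepsilon>0$ and all sufficiently large $N$,
$$\sup_{\eta\in\mathcal H_0}E_N(F\circ\eta)_2\ge N^{-\gamma(d,k)-\varepsilon}.$$
Moreover, a single $\eta\in\mathcal H_0$ satisfies $E_N(F\circ\eta)_2\ge N^{-\gamma(d,k)-o(1)}$ along an infinite sequence of widths.

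**Corollary 4.4.** If $F$ is not affine, there is $\eta\in\mathcal H_0$ such that $F\circ\eta$ is not locally in $\mathcal{BA}$ for any open cover of $\Omega$. In particular, $\mathcal{BA}(U)$ is not closed under multiplication.

Indeed, otherwise Theorem 4.1 with $k=1$ would apply to an affine rescaling of $F\circ\eta$. This contradicts Theorem 4.3, because $\gamma(d,k)<1/2$ for $k\ge2$.

### 4.3 Excess risk bounds

Let $\mathcal P$ be the set of laws with $\eta\in\mathcal H$. Put $B=1+\max_I|\operatorname{logit}|$ and $\mathcal F_N=\{g\in\Sigma_N:\sup_\Omega|g|\le B\}$. Given a penalty $\tau>0$, let $(\hat N,\hat g)$ minimize
$$P_n(\phi\bullet g)+\tau N,\qquad 1\le N\le n,\quad g\in\mathcal F_N,$$
to within $1/n$.

**Theorem 4.5.** Let $d\ge3$ and $\beta=\frac{3(d+1)}{8d+3}$. There is $C_0$ such that, for every $\varepsilon>0$, all large $n$ and all $\tau\in[C_0n^{-1}\log^2n,\,1]$,
$$c\,\tau^{\beta+\varepsilon}\le\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_\phi(\hat g)\le C\tau^{\beta-\varepsilon}.$$
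If $\Sigma_N$ is replaced by a suitable ReLU architecture of fixed depth with $O(N)$ weights, the same procedure has worst-case expected excess risk at most $C\tau^{1/2}$.

The smallest penalty gives the rates in Table 1. Note that $3/8<\beta\le4/9$.

**Remark 4.6.** Under the margin condition with exponent $\alpha$, the excess misclassification risk is at most $C\mathcal E_\phi^{(1+\alpha)/(2+\alpha)}$ [BJM06]. Since $\beta>1/3$, one hidden layer already improves the rate $n^{-\frac{1+\alpha}{3(2+\alpha)}}$ of [KSH23]. That rate is presented there as minimax optimal. However, the hard instances in their Theorem 4.7 use covers that become finer with $n$, so that lower bound does not apply when the cover and $K$ are fixed.

## 5 Proofs

In Sections 5.1–5.4 we translate and dilate so that $B_2\subset\Omega$ and every ball of radius $2$ centered in $\Omega$ lies in some $U_i$. This changes only constants.

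The *spectrum* of a function is the support of its Fourier transform. A compactly supported function $\chi$ is *Gevrey* if $|\partial^\alpha\chi|\le C^{|\alpha|+1}(|\alpha|!)^2$ for all $\alpha$. Gevrey cutoffs and partitions of unity exist [Hör83, Section 1.4].

### 5.1 Mixtures of ridge functions

Fix an even Gevrey function $\rho\ge0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $Q_1$ be the Fourier multiplier $\rho(|\xi|)$. For $\lambda=2,4,8,\dots$, let $Q_\lambda$ be the multiplier $\rho(|\xi|/\lambda)-\rho(2|\xi|/\lambda)$. These operators sum to the identity.

Define $\psi$ by $\hat\psi(\tau)=\rho(\tau/2)$, and call $\psi(w\cdot x+b)$ an *atom* of slope $|w|$. For $s\in\{0,\frac12\}$ put
$$[f]_s=\inf\left\{\int(1+|w|)^{-s}\,d|\mu|\ :\ f(x)=\int\psi(w\cdot x+b)\,d\mu(w,b)\text{ on }\mathbb R^d\right\},$$
where $\mu$ ranges over finite signed measures.

Convolution with $\lambda\psi(\lambda\,\cdot)$ reproduces univariate functions with spectrum in $[-2\lambda,2\lambda]$. Hence, if $u$ is a Schwartz function with spectrum in $\overline B_{2\lambda}$ and $\lambda\ge1$, Fourier inversion in polar coordinates gives
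$$u(x)=\int_{S^{d-1}}\int_{\mathbb R}D_\lambda u(\omega,t)\,\psi(\lambda(\omega\cdot x-t))\,dt\,d\omega,\tag{2}$$
where
$$D_\lambda u(\omega,t)=\frac{\lambda}{2(2\pi)^d}\int_{\mathbb R}|\tau|^{d-1}\hat u(\tau\omega)e^{i\tau t}\,d\tau.$$
The univariate inequality $\|h\|_1\le C\|\hat h\|_{H^1}$ yields
$$\sup_\omega\|D_\lambda u(\omega,\cdot)\|_1\le C\lambda^{d+1}\|\hat u\|_{C^1}.\tag{3}$$

**Lemma 5.1.**

- (a) $[fg]_s\le C[f]_s[g]_0$.
- (b) $[v]_0\le C\|v\|_{C^{d+2}}$ for $v$ supported in a fixed ball.
- (c) $E_N(f)_\infty\le CN^{-\frac{d+1}{2d}}[f]_0$.
- (d) $E_N(f)_2\le CN^{-1/2}[f]_{1/2}$.

*Proof.* (a) Apply (2) and (3) in dimension two to $\psi(y_1)\psi(y_2)$, with $\lambda=3$. Substitute $y_1=w\cdot x+b$ and $y_2=w'\cdot x+b'$. This writes the product of two atoms as a mixture of atoms of slopes $3|w\cos\alpha+w'\sin\alpha|$, with bounded mass per unit angle $\alpha$.

The component of $w\cos\alpha+w'\sin\alpha$ along $w$ has the form $r\cos(\alpha-\alpha_0)$ with $r\ge|w|$. The weighted mass is therefore at most
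$$C(1+|w|)^{-s}\int_0^{2\pi}|\cos\alpha|^{-s}\,d\alpha\le C(1+|w|)^{-s}.$$
Now integrate over both atoms.

(b) Both $\hat v$ and $\nabla\hat v$ are $O((1+|\xi|)^{-d-2}\|v\|_{C^{d+2}})$. By (3), $[Q_\lambda v]_0\le C\lambda^{-1}\|v\|_{C^{d+2}}$. Sum over $\lambda$.

(c) Since $\psi(y)=\int\psi'(t)\mathbf 1\{y\ge t\}\,dt$, the function $f$ is a mixture of half-space indicators and constants, of mass at most $C[f]_0$. Apply (T1) to the positive and negative parts. We obtain a function $G$, a constant plus a combination of at most $N/2$ indicators, with the stated error on a neighborhood of $\Omega$.

Choose a vector $v$ parallel to none of the boundary hyperplanes, and replace $G$ by $\int_0^1G(x+tv)\,dt$. Each indicator becomes a difference of two ReLUs. Since $f$ is continuous, the additional error tends to zero with $|v|$.

(d) Since $\psi$ is even, $\psi(y)=-\int_0^\infty\psi'(t)\mathbf 1\{|y|\le t\}\,dt$. The indicator of $\{|w\cdot x+b|\le t\}$ has $L^2(\Omega)$ norm at most $C(1+t)^{1/2}(1+|w|)^{-1/2}$, and it lies in the $L^2$ closure of $\Sigma_4$. Apply (T2). ∎

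### 5.2 Networks with unrestricted weights

We identify $(\omega,t)\in S^{d-1}\times\mathbb R$ with the hyperplane $\{\omega\cdot x=t\}$. The distance between two hyperplanes is $\min_\pm(|\omega\mp\omega'|+|t\mp t'|)$.

**Lemma 5.2.** Let $g\in\Sigma_N$ with $\|g\|_{L^2(B_2)}\le1$, and let $T\ge\max(N,2)$. Almost everywhere on $B_1$,
$$g=e+\sum_{j\le2N+1}\ell_j\mathbf 1_{G_j},$$
where $\|e\|_{L^1(B_1)}\le1/T$, each $G_j$ is a half-space or $\mathbb R^d$, and each $\ell_j$ is affine with $\sup_{B_1}|\ell_j|\le\exp(C\log^2T)$.

*Proof.* If $Z$ is a ball or a circular cylinder and $\ell\ne0$ is affine, the set where $|\ell|\le t\sup_Z|\ell|$ fills at most a fraction $Ct$ of $Z$. Consequently, for $S\subset Z$,
$$|Z|^{1/2}\sup_Z|\ell|\le C(|Z|/|S|)^{3/2}\|\ell\|_{L^2(S)}.\tag{4}$$

Call $\ell_0+\sum_{j\le m}\ell_j\mathbf 1_{G_j}$ a *broken network of size $m$* if the $\ell_j$ are affine and the half-spaces $G_j$ have distinct boundaries $H_j=(\omega_j,t_j)$. Terms with the same boundary can be merged, so $g$ is a broken network of size at most $N$.

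We remove the hyperplanes in $J=\lceil4\log(2N)\rceil$ rounds. Each round shrinks the radius of the ball by $\nu=1/J$.

*One round.* Let $f$ be a broken network of size $m\ge1$ with $\|f\|_{L^2(B_R)}\le A$, where $1+\nu\le R\le2$. Let $H_{\pi(j)}$ be a nearest neighbor of $H_j$, and let $r_j$ be the minimum of their distance and $1$. If $m=1$, put $r_1=1$.

Suppose that $H_j$ contains a point $x_0\in B_{R-\nu}$. We claim that
$$\|\ell_j\|_{L^2(B_2\cap\{|\omega_j\cdot x-t_j|\le4r_j\})}\le C(m\nu^{-d})^{3/2}A.\tag{5}$$

Let $Z_0$ be the disc in $H_j$ with center $x_0$ and radius $\nu/2$. For $i\ne j$, let $u_i(x)=\omega_i\cdot x-t_i$, and let $\alpha\le\pi/2$ be the angle between $H_i$ and $H_j$. Then
$$\sup_{Z_0}|u_i|=|u_i(x_0)|+\tfrac\nu2\sin\alpha,\qquad r_j\le|u_i(x_0)|+3\sqrt2\sin\alpha.$$
So $\sup_{Z_0}|u_i|\ge\nu r_j/9$. By a union bound, on at least half of $Z_0$ all the $|u_i|$ exceed $r=c\nu r_j/m$, for a small constant $c$.

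Consider the normal segment of half-length $r$ through such a point. It lies in $B_R$ and meets no other hyperplane. Thus $f$ is affine on each half of it, and $\pm\ell_j$ is the difference of these two affine functions. Hence $\int\ell_j^2\le C\int f^2$ on the segment, and $\|\ell_j\|_{L^2(S)}\le CA$ on the union $S$ of the segments.

Let $Z$ be the cylinder of half-height $4r_j$ over the disc in $H_j$ with center $x_0$ and radius $4$. It contains the set in (5), and $|S|/|Z|\ge c\nu^d/m$. So (4) proves (5).

For $m\ge2$, there is a set $\mathcal J$ of at least $m/4$ indices with $\pi(\mathcal J)\cap\mathcal J=\emptyset$. To see this, color the indices red or blue at random and take the red $j$ for which $\pi(j)$ is blue. For $m=1$, take $\mathcal J=\{1\}$.

For $j\in\mathcal J$, absorb the $j$th term into $\ell_0$ if $H_j$ misses $B_{R-\nu}$. Otherwise subtract $\ell_j(\mathbf 1_{G_j}-\mathbf 1_{G_j'})$ from $f$. Here $G_j'$ is bounded by $H_{\pi(j)}$, with the orientation that realizes the distance, and $G_1'=\emptyset$ if $m=1$. Within $B_2$, the subtracted term is supported in the slab of (5).

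On $B_{R-\nu}$, what remains is a broken network of size at most $3m/4$ and norm at most $(2N)^CA$.

*Conclusion.* After $J$ rounds, $g$ equals on $B_1$ an affine function plus at most $N$ terms $\ell(\mathbf 1_G-\mathbf 1_{G'})$. All of these have $L^2(B_1)$ norm at most $W=\exp(C\log^2(2N))$.

If $|(G\triangle G')\cap B_1|\le(WNT)^{-2}$, the term has $L^1$ norm at most $1/(NT)$, and we put it into $e$. Otherwise (4) gives $\sup_{B_1}|\ell|\le CW(WNT)^3$. ∎

Fix a nonzero real Gevrey function $\chi$ supported in $B_1$. For dyadic $\lambda\ge2$, put $R_\lambda g=D_\lambda Q_\lambda(\chi g)$. Explicitly,
$$R_\lambda g(\omega,t)=\lambda^{d+1}\int\chi(x)g(x)\,\kappa(\lambda(t-\omega\cdot x))\,dx,\tag{6}$$
where $\hat\kappa(\tau)=c_d|\tau|^{d-1}(\rho(\tau)-\rho(2\tau))$. Plancherel's theorem and one integration by parts give, respectively,
$$\|R_\lambda g\|_2\le C\lambda^{\frac{d+1}2}\|g\|_{L^2(B_1)},\qquad\|R_\lambda g\|_\infty\le C\lambda^{d-1}\operatorname{Lip}(\chi g).\tag{7}$$

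**Lemma 5.3.** For $g\in\Sigma_N$ and $\varepsilon>0$, there is a set $E\subset S^{d-1}\times[-2,2]$ with
$$|E|\le C(N\lambda)^\varepsilon N\lambda^{-d},\qquad\iint_{E^c}|R_\lambda g|\le C\lambda^{-1}\|g\|_{L^2(B_2)}.$$

*Proof.* Normalize $\|g\|_{L^2(B_2)}=1$. The region $|t|>2$ contributes $O(\lambda^{-1})$ because $\kappa$ is a Schwartz function. Put $T=N\lambda$ and $L=T^{\varepsilon/d}$. If $T$ is bounded or $\lambda\le L$, take $E=S^{d-1}\times[-2,2]$.

Otherwise apply Lemma 5.2 with $T^{d+2}$ in place of $T$. By (6), $|R_\lambda e|\le C/\lambda$. Let $E$ consist of the points within distance $4L/\lambda$ of some $\partial G_j$. It has the required measure.

Fix $(\omega,t)\notin E$ with $|t|\le2$, and one term $\ell\mathbf 1_G$. Define $\kappa_j$ by $\hat\kappa_j=(i\tau)^{-j}\hat\kappa$. The Gevrey bounds give
$$|\kappa_j(y)|\le(Cr^2)^r\min(1,|y|^{-r})\qquad(j\le r).$$
Let $v$ be a unit vector with $a=\lambda\,\omega\cdot v\ne0$, and let $\omega_0$ be the outer normal of $G$. Integrating by parts $r$ times gives
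$$\int_G\chi\ell\,\kappa=a^{-r}\int_G\partial_v^r(\chi\ell)\,\kappa_r-(v\cdot\omega_0)\sum_{j<r}a^{-j-1}\int_{\partial G}\partial_v^j(\chi\ell)\,\kappa_{j+1},$$
where all kernels are evaluated at $\lambda(t-\omega\cdot x)$. Let $\alpha\le\pi/2$ be the angle between $\partial G$ and the hyperplane $(\omega,t)$. We choose $v$ as follows.

- If $G=\mathbb R^d$, take $v=\omega$. There are no boundary terms.
- If $\sin\alpha\ge L/\lambda$, take $v\perp\omega_0$ with $a\ge L$. The boundary terms vanish.
- Otherwise take $v=\omega$. On $\partial G\cap B_1$ we then have $\lambda|t-\omega\cdot x|\ge(4-2\sqrt2)L\ge L$.

In each case the integral is at most $(Cr^4/L)^r\sup_{B_1}|\ell|$ in absolute value. For $r=\lceil\log^2T\rceil$, this is at most $\exp(C\log^2T-c\log^3T)$, which decays faster than any power of $T$. Sum over the terms. ∎

### 5.3 Proof of Theorem 4.1

In this proof, constants multiplying $\varepsilon$ in an exponent depend only on $d$.

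**Step 1: decomposition.** Choose finitely many Gevrey functions $\chi_l$, supported in unit balls centered in $\Omega$, whose sum is $1$ on $\Omega$. Put $f=\sum_l\chi_l\eta$.

For each $l$, let $g_m$, $m=1,2,4,\dots$, be the approximants of Definition 2.1 on the concentric ball of radius $2$, and let $g_{1/2}=0$. Then $f$ is the sum over $l,m,\lambda$ of the pieces
$$u=Q_\lambda\big(\chi_l(g_m-g_{m/2})\big).$$
Assign to such a piece the size $z=\min(m^{-1/2},m/\lambda)$. Then $m\le z^{-2}$ and $\lambda\le z^{-3}$, so $\sum z^\varepsilon<\infty$ for every $\varepsilon>0$.

The function $\chi_l(g_m-g_{m/2})$ is bounded by $Cm^{-1/2}$ and has Lipschitz constant at most $Cm$. Hence
$$|u(x)|\le Cz(1+|x|)^{-2}.\tag{8}$$

By (2), $u$ is a mixture of atoms of slope $\lambda$. We bound its mass in two ways. Lemma 5.3, Cauchy–Schwarz and the first bound in (7) give $C(m\lambda)^{1/2+\varepsilon}m^{-1/2}$. Applying Lemma 5.3 to each neuron separately, with the second bound in (7), gives $Cm\lambda^{-1+\varepsilon}$. For $\lambda=1$ we use (3) instead. After renaming $\varepsilon$, the mass is at most
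$$Cz^{-\varepsilon}\min(\lambda^{1/2},\,z^{-2}\lambda^{-1}).\tag{9}$$
In particular,
$$[u]_0\le Cz^{-2/3-\varepsilon},\qquad[u]_{1/2}\le Cz^{-\varepsilon}.\tag{10}$$

**Step 2: reduction to products.** Let $\gamma$ be the exponent to be proved, and put $\delta=N^{-\gamma}$. Extend $F$ smoothly to $\mathbb R$, as a polynomial if $k<\infty$.

Let $f_0$ be the sum of the pieces with $z\ge\delta^\varepsilon$. It is uniformly bounded, its spectrum lies in the ball of radius $2\delta^{-3\varepsilon}$, and $\|f-f_0\|_\infty\le C\delta^{\varepsilon/2}$. With $J=\min(k,\lceil2/\varepsilon\rceil)$, Taylor's formula gives, on $\Omega$,
$$F\circ\eta=\sum_{j=0}^JA_j(f-f_0)^j+O(\delta),\qquad A_j=\frac{F^{(j)}(f_0)}{j!}\sum_l\chi_l.$$
Bernstein's inequality for band-limited functions and Lemma 5.1(b) give $[A_j]_0\le C\delta^{-3(d+2)\varepsilon}$.

Expand $(f-f_0)^j$ into products $v=u_1\cdots u_j$ of pieces, and now write $z=z_1\cdots z_j$. The products with $z<\delta$ contribute at most $C\delta^{1-\varepsilon}$ uniformly. At most $C\delta^{-\varepsilon}$ products have $z\ge\delta$. Since $\varepsilon$ is arbitrary, it suffices to prove
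$$E_N(A_jv)\le C\delta^{1-C\varepsilon}\quad\text{whenever }z\ge\delta,\tag{11}$$
in the relevant norm.

**Step 3: the two general exponents.** By (10) and Lemma 5.1(a, c),
$$E_N(A_jv)_\infty\le C\delta^{-2/3-C\varepsilon}N^{-\frac{d+1}{2d}}.$$
This is (11) for $\gamma=3(d+1)/(10d)$.

If $k<\infty$, use the second bound in (10) for the factor of smallest size and the first bound for the others. The product of the other sizes is at least $z^{1-1/k}$. Lemma 5.1(a, d) gives
$$E_N(A_jv)_2\le C\delta^{-\frac23(1-1/k)-C\varepsilon}N^{-1/2}.$$
This is (11) for $\gamma=3k/(10k-4)$.

**Step 4: the plane.** Let $d=2$ and $\gamma=11/24$. The term $j=0$ is covered by Lemma 5.1(c). For $j\ge1$, let $u_1$ be a factor of largest frequency $\lambda_1$, and put $z'=z/z_1$.

By (9), every other factor with $\lambda_i>z_i^{-3/2}$ has $[u_i]_0\le Cz_i^{-1/2-\varepsilon}$. Suppose that some factors other than $u_1$ remain. Let $v'$ be their product, $\bar z$ the product of their sizes, and $\mu$ the sum of their frequencies. Then $\mu\le J\min(\lambda_1,\bar z^{-3/2})$.

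Write an atom of $u_1$ as $a(x_1)=\psi(\lambda_1(x_1-t))$ in rotated coordinates. Since $v'$ has spectrum in $\overline B_{2\mu}$,
$$a(x_1)v'(x)=\mu\int\big(a(x_1)v'(x_1,y)\big)\,\psi(\mu(x_2-y))\,dy.$$
The function of $x_1$ in parentheses has spectrum in $[-2\lambda',2\lambda']$, where $\lambda'=(J+2)\lambda_1$. By (8), its $L^1$ norm is at most $C\bar z\lambda_1^{-1}(1+|y|)^{-2}$. It is therefore a mixture of atoms of slope $\lambda'$ with mass at most $C\bar z(1+|y|)^{-2}$. Lemma 5.1(a) gives
$$[av']_s\le C\lambda_1^{-s}\mu\bar z\le C\lambda_1^{-s}\bar z^{-1/2}.$$

Integrate over the atoms of $u_1$ using (9), and multiply by the other factors. Whether or not $v'$ is present, we obtain
$$[v]_0\le Cz^{-2/3-\varepsilon}(z')^{1/6},\qquad[v]_{1/2}\le Cz^{-\varepsilon}(z')^{-1/2}.$$
The geometric mean of Lemma 5.1(c) and (d), with weights $3/4$ and $1/4$, now gives
$$E_N(A_jv)_2\le C\delta^{-1/2-C\varepsilon}N^{-11/16}.$$
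This is (11) for $\gamma=11/24$. ∎

### 5.4 Proof of Proposition 4.2

We construct a test function that correlates with $h$ but with no network of small width.

**Step 1: construction.** For $i\le p$ and $r\le m_i$, draw independently a random sign $\sigma_{ir}$ and a vector $\theta_{ir}=(w_{ir},b_{ir})$, uniform on $\{|w-e_i|\le1/(2d)\}\times[-3,3]$. Any choice of one direction $w_i$ for each $i$ satisfies
$$\tfrac12|\tau|\le\Big|\sum_{i\le p}\tau_iw_i\Big|\le\tfrac32|\tau|\qquad(\tau\in\mathbb R^p).\tag{12}$$

Let $\Lambda(y)=\max(1-|y|,0)$. Choose $\zeta\ne0$ with $\hat\zeta$ smooth, even, nonnegative and supported in $1\le|\tau|\le2$. Then $\int\Lambda\zeta>0$, since $\hat\Lambda>0$ on this set. Define
$$h_i(x)=\sqrt{\lambda_i/m_i}\,\sum_{r}\sigma_{ir}\Lambda\big(\lambda_i(w_{ir}\cdot x+b_{ir})\big).$$
Define $\Phi_i$ by the same formula with $\zeta$ in place of $\Lambda$, and put $\Phi=\prod_i\Phi_i$.

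Each hat function uses three neurons, which gives the bounds on width and weights. At any $x$, the summands of $h_i$ are independent, centered and bounded by $1$, and their total variance is $O(1)$. Bernstein's inequality on a net of polynomial size gives $\sup_U|h_i|\le C\log\lambda$ with probability tending to one.

Since $m_i\ge\lambda_i$, the fourth moments of $h_i(x)$ and $\Phi_i(x)$ are bounded uniformly in $x$. For $x\in B_1$ we have $\mathbb E\,h_i(x)\Phi_i(x)=\frac16\int\Lambda\zeta$. Independence over $i$ and the Paley–Zygmund and Markov inequalities show that, with probability bounded below,
$$\int\chi^2h\Phi\ge c,\qquad\|h\|_{L^2(\Omega)}+\|\Phi\|_{L^2(\Omega)}\le C.\tag{13}$$
These constants do not depend on $\varepsilon$.

**Step 2: incidences.** Put $D=\lambda^\Delta$ and $L=\lambda^{\varepsilon/(2d+5)}$, so that $\prod_im_i\lambda_i\asymp\lambda D$. For dyadic $\mu\in[\lambda/16,16d\lambda]$, define
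$$S_\mu(\omega,t)=\int\chi(x)\Phi(x)\,\psi(\mu(\omega\cdot x-t))\,dx.$$
Fix $(\omega,t)$ with $|t|\le2$, and put $\theta_0=(\omega,-t)$. Expanding $\Phi$ gives
$$S_\mu=\prod_i\sqrt{\lambda_i/m_i}\ \sum_{\mathbf r}\sigma_{1r_1}\cdots\sigma_{pr_p}I_{\mathbf r},$$
where
$$I_{\mathbf r}=\int\chi(x)\,\psi(\mu(\omega\cdot x-t))\prod_i\zeta\big(\lambda_i(w_{ir_i}\cdot x+b_{ir_i})\big)\,dx.$$
By (12) and a linear change of variables, $|I_{\mathbf r}|\le C\prod_i\lambda_i^{-1}$.

Call $(\tau_0,\dots,\tau_p)$ *admissible* if $|\tau_0|\le4\mu$ and $\lambda_i\le|\tau_i|\le2\lambda_i$ for $i\ge1$. Call $\mathbf r$ *incident* if, for some admissible choice,
$$\Big|\tau_0\theta_0+\sum_i\tau_i\theta_{ir_i}\Big|\le(2p+6)L.\tag{14}$$

If $\mathbf r$ is not incident, then $I_{\mathbf r}=O(\lambda^{-A})$ for every $A$. Indeed, the rapid decay of $\hat\chi$ gives this bound unless some admissible choice has $|\tau_0\omega+\sum\tau_iw_{ir_i}|\le L$. The rapid decay of $\psi$ and $\zeta$ gives it unless their $p+1$ arguments all have absolute value at most $L$ at some $x\in B_1$. If both exceptions occur, the first $d$ coordinates of the vector in (14) have norm at most $L$, and its inner product with $(x,1)$ has absolute value at most $(2p+4)L$. Then (14) holds.

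Let $Z$ be the number of incident tuples. Applying (T3) to the signs gives
$$\mathbb ES_\mu^4\le C(\lambda D)^{-2}\,\mathbb EZ^2+O(\lambda^{-A}).\tag{15}$$

**Step 3: counting incidences.** Condition on all vectors of a tuple except the $j$th, where $a_j=1$. Divide (14) by $\tau_j$ and round the other coefficients to multiples of $1/\lambda$. This confines $\theta_{jr_j}$ to $C\prod_{i=1}^p\lambda_i$ balls of radius $CL/\lambda$ in $\mathbb R^{d+1}$. The conditional probability of incidence is thus at most
$$\pi_1=C(L/\lambda)^{d+1}\prod_i\lambda_i.$$
It follows that
$$\mathbb EZ\le\pi_1\prod_im_i\le CL^{d+1}D\lambda^{-d}\le CL^{d+1}.$$

Now condition on all vectors except the $p$th. Then (14) confines $\theta_{pr_p}$ to the $CL/\lambda_p$-neighborhood of a subspace of dimension at most $p$. The conditional probability is at most $\pi_2=C(L/\lambda_p)^{d+1-p}$, and the hypothesis on $b_p$ gives $m_p\pi_2\le CL^{d+1}$.

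Two distinct tuples differ either at an index $j$ with $a_j=1$, or only at $p$. Therefore
$$\mathbb EZ^2\le\mathbb EZ\,\Big(1+\pi_1\prod_im_i+m_p\pi_2\Big)\le CL^{2d+2}D\lambda^{-d}.$$
By (15) and Markov's inequality, with probability tending to one, each of the boundedly many $\mu$ satisfies
$$\|S_\mu\|_{L^4(S^{d-1}\times[-2,2])}^4\le L^{2d+3}\lambda^{-d-2}D^{-1}.\tag{16}$$
Fix a realization satisfying (13), (16) and the uniform bounds on the $h_i$.

**Step 4: testing a network.** Let $g\in\Sigma_N$ with $N\le D\lambda^{-\varepsilon}$ and $\|g-h\|_{L^2(\Omega)}\le1$. Then $\|g\|_{L^2(B_2)}\le C$.

By (12), $\hat\Phi$ is a measure supported in $\lambda/2\le|\xi|\le3d\lambda$, and its mass is polynomial in $\lambda$. Since $\hat\chi$ decays rapidly, $\|\chi\Phi-\sum_\mu Q_\mu(\chi\Phi)\|_2=O(1/\lambda)$, where $\mu$ ranges as in Step 2. By (2),
$$\int\chi^2g\Phi=\sum_\mu\iint R_\mu g\cdot S_\mu+O(1/\lambda).$$

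For each $\mu$, take the set $E$ from Lemma 5.3, with its exponent small enough that $|E|\le CLN\lambda^{-d}$. By (13), $|S_\mu|\le C$, so the integral over $E^c$ is $O(1/\lambda)$. By Hölder's inequality, (7) and (16), the integral over $E$ is at most
$$\|R_\mu g\|_2\,|E|^{1/4}\|S_\mu\|_{L^4(E)}\le C\big(L^{2d+4}N/D\big)^{1/4}\le CL^{-1/4}.$$
Hence $\int\chi^2g\Phi=o(1)$, uniformly in $g$. Now (13) gives $c\le C\|g-h\|_{L^2(\Omega)}+o(1)$. ∎

### 5.5 Proof of Theorem 4.3

**Step 1: blocks.** A *block of size $\varrho$* is a network $v\in\Sigma_M$, for some $M$, that has no constant term, has all weights in $[-\varrho,\varrho]$, and satisfies $\sup_U|v|\le\varrho M^{-1/2}$.

Suppose that $[y_0-2r,y_0+2r]\subset I$ and that $v_j$ is a block of size $r4^{-j}$ and width $M_j$, for $j\ge1$. Then
$$y_0+\sum_jv_j\in\mathcal H_0,\qquad\sum_j\sup_U|v_j|\le r.\tag{17}$$
To check membership, fix $m$ and retain the blocks with $M_j\le2^{-j}m$. They use at most $m$ neurons. The others contribute at most $\sum_jr4^{-j}2^{j/2}m^{-1/2}\le m^{-1/2}$.

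**Step 2: parameters.** Write $\gamma=\gamma(d,k)$. If $d\ge3$ or $k=1$, put
$$q=\min\{k,\tfrac25(d+1)\},\qquad p=\lceil q\rceil,\qquad a_p=q-p+1,\qquad b_i=\tfrac32a_i.$$
Then $p\le d-1$ and $\Delta=\frac52q-1\le d$, so Proposition 4.2 applies. Also $\gamma=3q/(10q-4)$, so $\gamma\Delta=3q/4$.

Set $\delta_i=m_i^{-1/2}/\log^2\lambda$. The outer weights of $\delta_ih_i$ are $O(\log^{-2}\lambda)$. Using homogeneity to balance inner and outer weights, we see that $\delta_ih_i$ is a block of size $O(1/\log\lambda)$.

If $d=2$ and $k\ge2$, take $p=2$, $(a_1,b_1)=(1,\frac32)$ and $(a_2,b_2)=(\frac14,\frac14)$. Proposition 4.2 applies with $\Delta=2$. Keep $\delta_1$ as above and set $\delta_2=\lambda_2^{-2/3}/\log^2\lambda$. Split each neuron of $\delta_2h_2$ into $\lceil\lambda_2^{1/3}\rceil$ equal parts. The resulting network has width $O(\lambda_2^{4/3})$ and outer weights $O(\log^{-2}\lambda)$, so it too is a block of size $O(1/\log\lambda)$.

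In both cases $p\le k$ and
$$\prod_i\delta_i\asymp\lambda^{-\gamma\Delta}\log^{-2p}\lambda.\tag{18}$$

**Step 3: polarization.** Since $p\le k$, we can choose $[y_0-2r,y_0+2r]\subset I$ so that $A=F^{(p)}(y_0)\ne0$ and $|F^{(p)}/A-1|\le c_1/(2C_1)$ on this interval.

Let $\eta_0$ be continuous with $|\eta_0-y_0|\le r$. For $t\in[0,1]^p$, put $\eta_t=\eta_0+\sum_it_i\delta_ih_i$. The fundamental theorem of calculus gives
$$\sum_{t\in\{0,1\}^p}(-1)^{p-\sum t_i}F(\eta_t)=\Big(\prod_i\delta_i\Big)\,h\int_{[0,1]^p}F^{(p)}(\eta_t)\,dt.$$
For large $\lambda$, the right side divided by $A\prod_i\delta_i$ is within $c_1/2$ of $h$ in $L^2(\Omega)$. A sum of $2^p$ members of $\Sigma_N$ lies in $\Sigma_{2^pN}$. Taking $\lambda^{\Delta-\varepsilon'}=2^pN$ in Proposition 4.2 therefore gives
$$\max_{t\in\{0,1\}^p}E_N(F\circ\eta_t)_2\ge2^{-p-1}c_1|A|\prod_i\delta_i\ge2N^{-\gamma-\varepsilon}.\tag{19}$$
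The last inequality follows from (18) for small $\varepsilon'$ and all large $N$. With $\eta_0=y_0$, statements (17) and (19) prove the first claim.

For the second claim, iterate (19). At stage $j$, add at most $p$ blocks to the current function so that its image under $F$ has error at least $2N_j^{-\gamma-1/j}$ at some width $N_j>N_{j-1}$. By taking $N_j$ large, these blocks can be made as small as we wish. Choose them so that (17) applies and so that, for every $j$, the stages after $j$ together change the image under $F$ by at most $N_j^{-\gamma-1/j}$ in $L^2(\Omega)$. The limit has the required property. ∎

### 5.6 Proof of Theorem 4.5

A fixed-depth ReLU architecture with $O(N)$ weights has pseudodimension $O(N\log(2N))$ [BHLM19]. By [vdVW96, Theorem 2.6.7], the Lipschitz property of $\phi$, and (1), the class $\{\phi\bullet g-\phi\bullet f^*:g\in\mathcal F_N\}$ satisfies the hypotheses of (T4) with $V=CN\log(2N)$.

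Apply (T4) with $t=\log(4nN^2)$ for each $N\le n$. If $C_0$ is large, then with probability at least $1-1/n$ the bound in (T4) is at most $\tau N$ and holds for every $N\le n$. On this event, the definition of $(\hat N,\hat g)$ gives
$$\mathcal E_\phi(\hat g)+\tau\hat N\le\inf_{N\le n,\ g\in\mathcal F_N}\big(4\mathcal E_\phi(g)+6\tau N\big).\tag{20}$$

**Upper bound.** Let $\gamma=3(d+1)/(10d)$, so that $\beta=2\gamma/(1+2\gamma)$. Take $N=\lceil\tau^{-1/(1+2\gamma)}\rceil$ and the uniform approximant from Theorem 4.1. It belongs to $\mathcal F_N$ for large $N$, and for bounded $N$ we use $g=0$. By (1), the right side of (20) is at most $C\tau^{\beta-\varepsilon}$, uniformly over $\mathcal P$. The exceptional event contributes $O(1/n)$ to the expectation.

**Lower bound.** The same estimate shows that, for every $P\in\mathcal P$, with probability at least $1-1/n$,
$$\hat N\le N_0:=\lceil C\tau^{-1/(1+2\gamma)-\varepsilon}\rceil.$$
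Enlarge $C$ so that Theorem 4.3 applies at width $N_0$. Take the corresponding $\eta$, and let $X$ be uniform on $\Omega$. By (1), on the same event, $\mathcal E_\phi(\hat g)\ge cN_0^{-2\gamma-2\varepsilon}$. This is the claim after renaming $\varepsilon$.

**Deeper networks.** Cover $\Omega$ by finitely many closed cubes, each of whose concentric doubles lies in some $U_i$. For the $l$th cube, let $g_l$ be the corresponding width-$N$ approximant of $\eta$, clipped to $I$. Let $\pi_l\ge0$ be a fixed network that vanishes on the cube and is at least $1$ outside its double.

On $\Omega$, the function $\max_l(g_l-\pi_l)$ takes values in $I$ and is within $KN^{-1/2}$ of $\eta$. Compose it with the piecewise linear interpolant of the logit on $N$ equal subintervals of $I$. The result has fixed depth, $O(N)$ weights and uniform error $O(N^{-1/2})$ for $f^*$. Inequality (20) with $N=\lceil\tau^{-1/2}\rceil$ completes the proof. ∎

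## 6 Conclusion

Of the two uses of depth in [KSH23], only the logit changes the $L^2$ approximation exponent. We have determined the loss for every smooth link and shown that it carries over to the logistic risk of width-penalized estimation.

Several points remain open. The bounds leave a factor $N^{o(1)}$, and we have not tracked how the constants depend on $d$. In the uniform norm, they match only when $d\ge3$ and $k\ge2(d+1)/5$. Finally, the statistical lower bound concerns probability estimation by one penalized procedure, and does not bound the misclassification risk from below.

## References

- [Bar93] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
- [BBM05] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.
- [BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.
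- [BJM06] P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA* 101, 2006.
- [Can99] E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 1999.
- [CPV23] A. Caragea, P. Petersen, F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. *Ann. Appl. Probab.* 33, 2023.
- [Dah79] B. Dahlberg. A note on Sobolev spaces. *Proc. Sympos. Pure Math.* 35, 1979.
- [EP26] D. Elbrächter, P. Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727.
- [ES16] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- [EW22] W. E, S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. *Calc. Var. PDE* 61, 2022.
- [GK06] E. Giné, V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34, 2006.
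- [GKNV22] R. Gribonval, G. Kutyniok, M. Nielsen, F. Voigtlaender. Approximation spaces of deep neural networks. *Constr. Approx.* 55, 2022.
- [Hör83] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.
- [KSH23] H. Ko, N. Suh, X. Huo. On excess risk convergence rates of neural network classifiers. arXiv:2309.15075.
- [LMX26] Y. Liu, T. Mao, J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.
- [Mai26] F. P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.
- [Mat95] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13, 1995.
- [Mey92] Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.
- [MSX22] L. Ma, J. Siegel, J. Xu. Uniform approximation rates and metric entropy of shallow neural networks. *Res. Math. Sci.* 9, 2022.
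- [OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- [OWSS20] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
- [POWSS24] S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.
- [Saf26] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- [Sie23] J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
- [SS17] I. Safran, O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.
- [vdVW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
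- [ZR26] Z. Zhu, J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.
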